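\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}
\newtheorem{innerass}{Assumption}
\newenvironment{ass}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{On Sharp Bounds for Quantile Treatment Effects\\ and the Value of Instrument Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what can be learned about the effect of an endogenous treatment when rank similarity is weakened to the one-way preservation of stochastic dominance of Han and Xu (2023, 2025). For each of their two restrictions on the treated population, we derive the sharp identified set and all testable implications. The set can be a point when the existing bounds are an interval. We then measure the value of richer instruments. In their Gaussian design, the original restriction leaves one side of the set at its worst-case value for every number $L$ of instrument values. Under the stronger restriction, the largest possible width is $r^{L}e^{O(\sqrt L)}$, where $r=|\rho|/\sqrt{2-\rho^2}$ and $\rho$ is the selection correlation. With $n$ observations, the minimax length of a confidence interval is $r^{(1+o(1))\log n/\log\log n}$. It is attained by a band with finite-sample coverage.
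\end{abstract}

\section{Introduction}

This paper studies how much an instrumental variable (IV) reveals about the untreated outcomes of treated individuals when stochastic orderings carry over from one potential outcome to the other. Han and Xu (2023) proposed this restriction as a relaxation of the rank similarity of Chernozhukov and Hansen (2005). Their main theorem turns it into bounds on the quantile treatment effect on the treated (QTT). Our aim is to establish (i) the best bounds that the restriction allows, (ii) how fast they shrink as the IV takes more values, and (iii) how much of this gain is available in a sample.

To fix ideas, suppose selection is monotone as in Imbens and Angrist (1994), and let $Y_d$ be the potential outcome under treatment status $d$. Both marginal distributions are identified for each complier group, while only that of $Y_1$ is identified for always-takers. Han and Xu (2023) look for a combination of the compliers' distribution functions of $Y_1$ that lies above that of the always-takers. Their condition transfers the inequality to $Y_0$. In a revised version, which is the work closest to ours, Han and Xu (2025) strengthen the condition so that inequalities with an intercept transfer as well. They obtain tighter bounds and an asymptotic theory for their estimators. They also note that the bounds need not be monotone, and they argue by a denseness example that point identification can arise as the support of the IV grows. The identifying conditions used below are theirs.

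Our first result, Theorem \ref{thm:sharp}, replaces both sets of bounds by the sharp identified set. It needs no feasibility condition and no model of selection. The existing bounds treat each evaluation point separately. They therefore omit the restriction that what remains of the counterfactual distribution, after its observed part is removed, must be a measure. We show that this is the only omitted restriction, and that it can reduce an interval to a point.

We next ask how wide the sharp set is. Under the stronger condition, its largest possible width equals the error of an approximation problem that involves only treated outcomes (Theorem \ref{thm:width}). We find the exact exponential order of this error in the Gaussian design that Han and Xu (2023) simulate (Theorem \ref{thm:gauss}). In the same design, the hypotheses of their main theorem cannot be met with any finite number of IV values. Finally, we give a confidence band with finite-sample coverage and show that its length has the minimax exponent (Theorems \ref{thm:band} and \ref{thm:minimax}). About $\log n/\log\log n$ IV values are necessary and sufficient to attain this exponent.

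Several of our tools come from earlier work. The upper envelope of observed densities is the device with which Kitagawa (2021) describes identification under instrument independence. Taking running extrema of pointwise bounds goes back at least to Manski and Pepper (2000). Marx (2024) derives sharp bounds under rank similarity itself. Freyberger and Horowitz (2015) and Mogstad, Santos, and Torgovitsky (2018) bound linear functionals under shape restrictions by linear programming. The duality between worst-case width and approximation error is a principle of optimal recovery (Donoho, 1994). Our rate calculations are related to the extrapolation of analytic functions (Demanet and Townsend, 2019), and to Hermite and moment methods for normal mixtures (Kim, 2014; Wu and Yang, 2020).

Section \ref{sec:sharp} derives the sharp bounds. Section \ref{sec:struct} relates them to structural models and computes their width. Section \ref{sec:gauss} treats the Gaussian design and Section \ref{sec:inf} treats inference. Appendix \ref{sec:point} gives conditions under which three IV values restore point identification whenever rank similarity happens to be true. Appendix \ref{sec:proofs} contains the proofs.

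\section{Key Conditions and Sharp Bounds}\label{sec:sharp}

We observe a treatment $D\in\{0,1\}$, an outcome $Y=DY_1+(1-D)Y_0$, and an IV $Z\in\{z_1,\dots,z_L\}$ with $L\ge2$. Covariates are held fixed and suppressed. Potential outcomes may have any distribution on $\R$. A \emph{structure} is a joint law of the latent and observed variables. Let $q_\ell\equiv P[Z=z_\ell]>0$ and $p_\ell\equiv P[D=1|Z=z_\ell]\in(0,1)$, and define
\begin{align*}
A_\ell(y)&\equiv P[Y_1\le y,D=1|Z=z_\ell],\\
B_\ell(y)&\equiv P[Y_0\le y,D=0|Z=z_\ell],\\
C_\ell(y)&\equiv P[Y_0\le y,D=1|Z=z_\ell].
\end{align*}
We drop the subscript for the corresponding vectors in $\R^L$. The data reveal $A$ and $B$ but not $C$. With $\bar p\equiv q'p$ and $\tilde q\equiv q/\bar p$, the distribution functions (CDFs) of $Y_1$ and $Y_0$ among the treated are $G_1\equiv\tilde q'A$ and $G_0\equiv\tilde q'C$. The parameters of interest are $G_0$ and
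\[
QTT_\tau\equiv Q_{G_1}(\tau)-Q_{G_0}(\tau),\qquad Q_G(\tau)\equiv\inf\{y:G(y)\ge\tau\},\quad\tau\in(0,1).
\]

\begin{ass}{Z} $Z$ is independent of $Y_d$ for each $d\in\{0,1\}$.\end{ass}

Write $F_d$ for the CDF of $Y_d$. Since $F_0=\bar pG_0+q'B$, Assumption Z gives
\begin{equation}\label{eq:C}
C(y)=\{\bar pG_0(y)+q'B(y)\}\one-B(y).
\end{equation}

\subsection{Stating the Key Conditions}

\begin{cond}{S} For every $\delta\in\R^L$ with $\delta'p=0$, if $\delta'A(\cdot)\le0$ then $\delta'C(\cdot)\le0$.\end{cond}

\begin{cond}{H} For every $\delta\in\R^L$ and $\delta_0\in\R$, if $\delta'A(\cdot)\le\delta_0$ then $\delta'C(\cdot)\le\delta_0$.\end{cond}

Condition S is Condition S$_1$ of Han and Xu (2023). Their probability weights $w$ and $\tilde w$ correspond, up to scale, to $\delta_\ell=(w_\ell-\tilde w_\ell)/p_\ell$. Condition H is restriction (2.1)--(2.2) of Han and Xu (2025), from which their bounds are derived. It implies Condition S.

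To handle both at once, let $\sigma_H(\delta)\equiv\sup_s\delta'A(s)$. Let $\sigma_S(\delta)\equiv0$ if $\delta'p=0$ and $\delta'A(\cdot)\le0$, and let $\sigma_S(\delta)\equiv\infty$ otherwise. Condition $j\in\{S,H\}$ then reads
\begin{equation}\label{eq:cond}
\delta'C(y)\le\sigma_j(\delta)\quad\text{for all }\delta\in\R^L\text{ and }y\in\R.
\end{equation}
With $\Gamma\equiv\{\gamma\in\R^L:\gamma'\one=0\}$, the existing bounds on $G_0(y)$ are
\[
UB_j(y)\equiv\inf_{\gamma\in\Gamma}\{\sigma_j(\tilde q-\gamma)-\gamma'B(y)\},\qquad
LB_j(y)\equiv\sup_{\gamma\in\Gamma}\{-\sigma_j(\gamma-\tilde q)-\gamma'B(y)\}.
\]
For $j=S$ these are the optimized bounds in Corollary 2.1 of Han and Xu (2023), taken to be infinite when their programs are infeasible. For $j=H$ they are the upper bound in Corollary 2.1 of Han and Xu (2025) and its lower counterpart. Since $\gamma'C=-\gamma'B$ on $\Gamma$, there is also the testable restriction
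\begin{equation}\label{eq:test}
-\gamma'B(y)\le\sigma_j(\gamma)\quad\text{for all }\gamma\in\Gamma.
\end{equation}
Let $\mathcal K$ be the set of nonincreasing functions $k:\R\to[0,1]$.

\begin{lemma}\label{lem:basic}
(i) Fix $y,g\in\R$. The vector $x=\{\bar pg+q'B(y)\}\one-B(y)$ satisfies $\delta'x\le\sigma_j(\delta)$ for all $\delta$ if and only if \eqref{eq:test} holds at $y$ and $LB_j(y)\le g\le UB_j(y)$.

(ii) The set $\{\int k\,dA:k\in\mathcal K\}$ is compact and convex, with support function $\sigma_H$. Hence Condition H holds if and only if, for each $y$, $C(y)=\int k_y\,dA$ for some $k_y\in\mathcal K$.
\end{lemma}

\subsection{Sharp Bounds on Treatment Effects}

Let $\bar B$ be the distribution function of the smallest measure that is at least as large as every $dB_\ell$. That is, $\bar B(y)\equiv\int_{(-\infty,y]}\max_\ell(dB_\ell/d\mu)\,d\mu$ for any common dominating measure $\mu$. Define $\bar A$ in the same way, and put
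\[
M(y)\equiv\frac{\bar B(y)-q'B(y)}{\bar p},\qquad \omega\equiv\frac{1-\bar B(\infty)}{\bar p}=1-M(\infty).
\]
The function $M$ is the part of $G_0$ that the IV reveals, and $\omega$ is the mass left to be located. Under monotone selection, $M$ is the contribution of compliers and $\omega$ is the share of always-takers among the treated. Assumption Z alone yields the worst-case bounds $M\le G_0\le M+\omega$. Now define
\begin{align*}
\overline J_j(y)&\equiv\min\Big\{\omega,\ \inf_{t\ge y}[UB_j(t)-M(t)]\Big\},&\overline G_j&\equiv M+\overline J_j,\\
\underline J_j(y)&\equiv\lim_{x\downarrow y}\,\max\Big\{0,\ \sup_{t\le x}[LB_j(t)-M(t)]\Big\},&\underline G_j&\equiv M+\underline J_j.
\end{align*}
Let $\mathcal G_j$ be the identified set for $G_0$ under Assumption Z and Condition $j$. It collects the values of $G_0$ over all structures that satisfy them and generate the observed law.

\begin{theorem}\label{thm:sharp}
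Fix $j\in\{S,H\}$ and a law of $(Y,D,Z)$.

(i) $\mathcal G_j$ is nonempty if and only if $\bar A(\infty)\le1$, \eqref{eq:test} holds for all $y$, and
\begin{equation}\label{eq:nocross}
\underline J_j\le\overline J_j,\qquad\underline J_j(-\infty)=0,\qquad\overline J_j(\infty)=\omega.
\end{equation}

(ii) In that case, $\mathcal G_j$ consists of the CDFs $G$ such that $G-M$ is nondecreasing and $\underline G_j\le G\le\overline G_j$. For each $t\in\R$, it contains the function equal to $\underline G_j$ on $(-\infty,t)$ and to $\overline G_j$ on $[t,\infty)$.

(iii) In that case, the identified sets for $G_0(y)$ and $QTT_\tau$ are $[\underline G_j(y),\overline G_j(y)]$ and
\[
\big[Q_{G_1}(\tau)-Q_{\underline G_j}(\tau),\ Q_{G_1}(\tau)-Q_{\overline G_j}(\tau)\big]\cap\R.
\]
\end{theorem}

By construction, $LB_j\le\underline G_j$ and $\overline G_j\le UB_j$. The theorem therefore contains Theorem 2.1 and Corollary 2.1 of both earlier papers. Computing the sharp bounds requires no further linear program. Exchanging the two treatment labels gives the corresponding result for the untreated.

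\subsection{Understanding the Sharp Bounds}

The gain in Theorem \ref{thm:sharp} does not come from making $UB_j$ monotone or from intersecting it with the worst-case bounds. In the next example, neither operation has any effect.

\begin{example}\label{ex}
Let $Z$ be uniform on three values, let selection be monotone, and let $p=(2,5,11)'/12$. Always-takers, eager compliers, and reluctant compliers, indexed by $t=1,2,3$, each form a third of the treated. In these groups $Y_1$ is uniform on $\{0\}$, $\{0,1\}$, and $\{1,2\}$, respectively. Never-takers have $Y_1=2$. An independent fair coin sets either $Y_0=2$ or $Y_0=1\{Y_1\ge2\}$. Condition H holds by Lemma \ref{lem:basic}(ii).

Write $F_{d|t}$ for the CDF of $Y_d$ in group $t$. We have $F_{1|2}\le F_{1|1}\le2F_{1|2}-F_{1|3}$, so either condition gives
\begin{equation}\label{eq:ex}
F_{0|2}\le F_{0|1}\le2F_{0|2}-F_{0|3}.
\end{equation}
Since $F_{0|2}(0)=1/2$ and $F_{0|3}(0)=1/4$, this places $F_{0|1}(0)$ in $[1/2,3/4]$. Each $x$ in this interval is generated by $(k(0),k(1),k(2))=(x,1-x,x-1/2)$, which matches both complier groups. Lemma \ref{lem:basic} thus gives
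\[
[LB_j(0),UB_j(0)]=[5/12,\,1/2],\qquad j\in\{S,H\}.
\]
Outside $[0,1)$ the two sides of \eqref{eq:ex} coincide, and in particular $F_{0|1}(1)=G_0(1)=1/2$. Both $LB_j$ and $UB_j$ are proper CDFs within the worst-case bounds. However, $F_{0|1}(0)\le F_{0|1}(1)$ forces $G_0(0)=5/12$. Hence $\mathcal G_j$ is a single point. Adding independent uniform noise on $(-1,0)$ to both outcomes gives a continuous example with the same conclusions at $y=0$.
\end{example}

\section{Structural Models and the Width of the Bounds}\label{sec:struct}

Han and Xu motivate Conditions S and H by stronger restrictions on latent types. This section examines what those restrictions add when selection is monotone.

\begin{ass}{LM} $Z\perp(Y_0,Y_1,\eta)$ for a scalar $\eta$, $D=1\{\eta\le c_\ell\}$ when $Z=z_\ell$, and $p_1<\dots<p_L$.\end{ass}

Say that \emph{Condition H$^*$} holds if, for every integrable $\delta(\eta)$ and every $\delta_0\in\R$,
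\[
E[\delta(\eta)1\{Y_1\le\cdot\}]\le\delta_0\quad\Longrightarrow\quad E[\delta(\eta)1\{Y_0\le\cdot\}]\le\delta_0.
\]
\emph{Condition S$^*$} requires this only when $E[\delta(\eta)]=\delta_0=0$. These are the latent conditions of the 2025 and 2023 papers, respectively, with weights expressed relative to the law of $\eta$. They imply Conditions H and S, and they also involve never-takers. The leading structural model is Assumption I of Han and Xu (2025), which we state in levels.

\medskip\noindent\textbf{Model MK} (monotone kernel). Assumption LM holds and, for each $y$, $P[Y_0\le y|Y_1,\eta]=k_y(Y_1)$ for some $k_y\in\mathcal K$.\medskip

Model MK implies Condition H$^*$, by their Lemma 2.2 or by the argument for Lemma \ref{lem:basic}(ii). Example \ref{ex} belongs to this model.

For a CDF $F_1$, let $\mathcal G_H[F_1]$ be the possibly empty set described by Theorem \ref{thm:sharp}(i)--(ii) after appending a coordinate with $A_{L+1}=F_1$, $B_{L+1}=0$, $p_{L+1}=1$, and $q_{L+1}=0$.

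\begin{theorem}\label{thm:latent}
Suppose the law of $(Y,D,Z)$ is compatible with Assumption LM.

(i) Under Assumption LM and Condition S$^*$, the identified set for $G_0$ is $\mathcal G_S$.

(ii) Under Assumption LM and Condition H$^*$, the identified set for $(F_1,G_0)$ is $\{(F_1,G):G\in\mathcal G_H[F_1]\}$.
\end{theorem}

Thus the latent condition of the 2023 paper adds nothing about $G_0$. Under Condition H$^*$, the identified set for $G_0$ is $\bigcup_{F_1}\mathcal G_H[F_1]\subseteq\mathcal G_H$. We have no closed form for this union or for the identified set under Model MK. The next theorem shows, however, that neither can improve on $\mathcal G_H$ in the worst case. Let $\osc f\equiv\sup f-\inf f$ and, for $\epsilon\ge0$, define
\[
\Delta(\epsilon)\equiv\inf_{\gamma\in\Gamma}\{\osc(G_1-\gamma'A)+\epsilon\|\gamma\|_1\},\qquad\Delta\equiv\Delta(0).
\]

\begin{theorem}\label{thm:width}
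(i) Under Assumption Z and Condition H, $\overline G_H-\underline G_H\le UB_H-LB_H\le\Delta$.

(ii) Let $(q,A)$ be compatible with Assumption LM. There are two structures in Model MK that have this $(q,A)$, generate the same law of $(Y,D,Z)$, and have values of $G_0(0)$ that differ by exactly $\Delta$.
\end{theorem}

Given the treated outcomes, $\Delta$ is therefore the largest possible width of the identified set under each of Condition H, Condition H$^*$, and Model MK. The evaluation point $0$ is only a normalization.

\section{Instrument Variation in the Gaussian Design}\label{sec:gauss}

We now let $L$ grow while the propensity score stays in a fixed range, which excludes identification at infinity.

\begin{ass}{G} Assumption LM holds with $c_1,\dots,c_L\in[-c,c]$ for a fixed $c>0$. Moreover, $Y_1=\varphi(\rho\eta+\sqrt{1-\rho^2}\,\xi)$, where $\eta$ and $\xi$ are independent standard normal, $0<|\rho|<1$, and $\varphi$ is continuous and strictly increasing.\end{ass}

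The numerical study of Han and Xu (2023, Section 5) satisfies Assumption G and Model MK whenever treatment is endogenous. Let
\[
r\equiv\frac{|\rho|}{\sqrt{2-\rho^2}}\in(0,1).
\]

\begin{theorem}\label{thm:gauss}
Suppose Assumption G holds.

(i) Suppose Condition S holds. If $\rho>0$, then for every $L$ we have $UB_S\equiv\infty$, $\overline G_S=M+\omega$, and
\[
\overline G_S(y)-G_0(y)\ge P[\eta\le-c,\,Y_0>y].
\]
If $\rho<0$, then $LB_S\equiv-\infty$, $\underline G_S=M$, and $G_0(y)-\underline G_S(y)\ge P[\eta\le-c,\,Y_0\le y]$.

(ii) There is $K=K(\rho,c)$ such that, for all $L\ge2$, all thresholds, and all $q$,
\[
r^Le^{-K\sqrt L}\le\Delta\le r^Le^{K\sqrt L}.
\]
Moreover, two observationally equivalent structures in Model MK, both with the given law of $(Y_1,\eta)$, have values of $G_0(0)$ at least $r^Le^{-K\sqrt L}$ apart.
\end{theorem}

The two conditions thus value instruments very differently. Under Condition S or S$^*$, no valid bound improves on the worst case on one side, however large $L$ is. Under Condition H, the sharp set shrinks geometrically for every law of $Y_0$. The base $r$ depends neither on the range of the thresholds nor on their spacing. For example, $r\approx0.38$ when $|\rho|=1/2$.

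\begin{remark}[The Earlier Simulations]
The figures in Han and Xu (2023) report informative bounds once $L$ is moderately large. This is compatible with part (i), because those figures impose the dominance constraints at finitely many sampled points, and the constraints fail in a tail. The gain they display on that side rests on Condition H, which holds in the design. Under Condition H, a weight vector that violates the constraint by at most $\epsilon$ gives a bound that is valid up to $\epsilon$.
\end{remark}

\begin{remark}[Other Outcomes]
The proof of the upper bound in (ii) uses only that the test functions are bounded. It therefore applies to any $Y_1$, possibly discrete, that is independent of $\eta$ given $\rho\eta+\sqrt{1-\rho^2}\,\xi$.
\end{remark}

\section{Calculation of Bounds from a Sample}\label{sec:inf}

Consider an i.i.d.\ sample of size $n$ and fix $\alpha\in(0,1/2)$. Let $n_\ell$ count the observations with $Z=z_\ell$ and let $n_0$ count those with $D=1$. Let $\hat A$, $\hat B$, and $\hat G_1$ be the empirical versions of $A$, $B$, and $G_1$. Define
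\begin{align*}
\hat\epsilon&\equiv\Big\{\frac{\log((4L+2)/\alpha)}{2\min_{0\le\ell\le L}n_\ell}\Big\}^{1/2},\\
\widehat{UB}(y)&\equiv\inf_{\gamma\in\Gamma}\Big\{\sup_s[\hat G_1(s)-\gamma'\hat A(s)]-\gamma'\hat B(y)+\hat\epsilon(1+2\|\gamma\|_1)\Big\},\\
\widehat{LB}(y)&\equiv\sup_{\gamma\in\Gamma}\Big\{\inf_s[\hat G_1(s)-\gamma'\hat A(s)]-\gamma'\hat B(y)-\hat\epsilon(1+2\|\gamma\|_1)\Big\}.
\end{align*}
Both are finite linear programs, because the empirical functions are step functions. Let $\hat I(y)\equiv[\widehat{LB}(y),\widehat{UB}(y)]\cap[0,1]$, with $\hat I(y)\equiv[0,1]$ if some count is zero.

\begin{theorem}\label{thm:band}
(i) Under Assumption Z and Condition H, with probability at least $1-\alpha$ and simultaneously for all $y$, $\hat I(y)$ contains $[\underline G_H(y),\overline G_H(y)]$ and has length at most $4\hat\epsilon+\Delta(6\hat\epsilon)$.

(ii) Suppose a confidence set for $G_0$, or for a functional of $G_0$, has coverage at least $1-\alpha$ at every structure satisfying Assumption Z and Condition S. Then it has this coverage at every structure satisfying Assumption Z alone.
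\end{theorem}

Part (i) needs no smoothness, constraint qualification, or uniqueness of solutions. Part (ii) says that Condition S has no value for uniformly valid inference when the outcome support is unrestricted. Its proof is a tail perturbation in the manner of Bahadur and Savage (1956).

To assess the band, fix $\rho$, $\varphi$, and $c$. A \emph{design} $\mathcal D$ is a choice of $L$, the thresholds, and $q$. Consider all structures with this design that satisfy Assumption G and Model MK. Among intervals that cover $G_0(0)$ with probability at least $1-\alpha$ throughout this class, let $\mathcal L_n(\mathcal D)$ be the infimum of the worst-case expected length. These intervals may use the true law of $(Y_1,\eta)$. Put $\lambda_n\equiv\log n/\log\log n$.

\begin{theorem}\label{thm:minimax}
(i) As $n\to\infty$, $\inf_{\mathcal D}\mathcal L_n(\mathcal D)=r^{(1+o(1))\lambda_n}$.

(ii) Take $L=\lfloor\lambda_n\rfloor+1$ equally likely thresholds, equally spaced from $-c$ to $c$. Then $E[\sup_y\operatorname{length}\hat I(y)]\le r^{(1+o(1))\lambda_n}$, uniformly over the class.

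(iii) Any sequence of designs that attains the rate in (i) has $L\ge(1-o(1))\lambda_n$.
\end{theorem}

The optimal length vanishes faster than any power of $1/\log n$ and more slowly than any power of $1/n$. Neither the design nor the band in (ii) uses $\rho$, and the coverage of the band does not rely on normality.

\appendix

\section{Point Identification}\label{sec:point}

Han and Xu (2023, Theorem A.1) obtain point identification when $G_1=\gamma'A$ for some $\gamma\in\Gamma$. This is equivalent to $\Delta=0$, since $\osc$ is a norm on bounded functions that vanish at $-\infty$ and finite-dimensional subspaces are closed. By Theorem \ref{thm:width}(ii), their condition is also necessary under monotone selection, if identification is to hold whatever the untreated outcomes are. By Theorem \ref{thm:gauss}(ii), it always fails in the Gaussian design. Particular untreated outcomes can nevertheless give point identification.

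\begin{theorem}\label{thm:three}
Suppose Assumption Z and Condition H hold, and every $dA_\ell$ is absolutely continuous and concentrated on an open interval $I$. Suppose $A_2-A_1$ and $A_3-A_2$ have positive densities $f_2$ and $f_3$ on $I$ whose ratio is strictly monotone. Fix $y$. If some $\psi\in[\inf I,\sup I]$ satisfies
\begin{equation}\label{eq:pp}
B_{t-1}(y)-B_t(y)=A_t(\psi)-A_{t-1}(\psi)\qquad\text{for }t=2,3,
\end{equation}
then $\underline G_H(y)=\overline G_H(y)=G_1(\psi)$.
\end{theorem}

Equation \eqref{eq:pp} concerns observables only. It holds for all $y$ if selection is monotone and rank similarity is true, with $\psi$ given by the counterfactual mapping of Vuong and Xu (2017). The density condition holds under Assumption G for every $L\ge3$, by the monotone likelihood ratio property of the normal location family. In such cases, assuming Condition H in place of rank similarity loses no identifying power for the QTT. Two IV values do not suffice in general, because Condition H then allows always-takers to share the compliers' law of $Y_0$.

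\section{Proofs}\label{sec:proofs}

We write $\Phi$ and $\phi$ for the standard normal CDF and density.

\subsection{Proof of Lemma \ref{lem:basic}}

(i) We have $\tilde q'x=g$, and $\gamma'x=-\gamma'B(y)$ for $\gamma\in\Gamma$. Since $\tilde q'\one>0$, every $\delta$ either lies in $\Gamma$ or is a positive multiple of $\tilde q-\gamma$ or $\gamma-\tilde q$ for some $\gamma\in\Gamma$. The function $\sigma_j$ is positively homogeneous. The three cases therefore give \eqref{eq:test}, $g\le UB_j(y)$, and $g\ge LB_j(y)$, respectively.

(ii) The set is convex, and it is compact by Helly's selection theorem and dominated convergence. Write $k=\int_0^11\{k>u\}du$. Each set $\{k>u\}$ is empty, a lower half-line, or $\R$. Its measure under $\delta'dA$ is thus a value of $\delta'A(\cdot)$ or a limit of such values. Hence $\delta'\int k\,dA\le\sigma_H(\delta)$, and the indicators of $(-\infty,s]$ approach equality. The last claim follows because a closed convex set is determined by its support function. $\square$

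\subsection{Proof of Theorem \ref{thm:sharp}}

We drop the subscript $j$. Call a CDF $G$ \emph{admissible} if $(\bar pG+q'B)\one-B$ has nondecreasing coordinates and satisfies \eqref{eq:cond} in place of $C$.

\emph{Step 1: $G\in\mathcal G$ if and only if $G$ is admissible and $\bar A(\infty)\le1$.} Necessity follows from \eqref{eq:C} and from $dF_1\ge dA_\ell$ for all $\ell$. For sufficiency, take the CDFs $F_0=\bar pG+q'B$ and $F_1=\bar A+(1-\bar A(\infty))\Phi$. Draw $(D,Z)$ from its observed law. Given $(D,Z)$, draw $Y_1$ and $Y_0$ independently, with CDFs
\begin{equation}\label{eq:build}
\frac{A_\ell}{p_\ell},\ \frac{F_0-B_\ell}{p_\ell}\quad\text{at }(1,z_\ell),\qquad\qquad
\frac{F_1-A_\ell}{1-p_\ell},\ \frac{B_\ell}{1-p_\ell}\quad\text{at }(0,z_\ell).
\end{equation}
This structure generates the observed law. Given $Z=z_\ell$, $Y_d$ has CDF $F_d$, so Assumption Z holds. Also $C=F_0\one-B$, so \eqref{eq:cond} holds and $G_0=G$.

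\emph{Step 2: the admissible set.} Every $F_0-B_\ell$ is nondecreasing if and only if $F_0-\bar B=\bar p(G-M)$ is nondecreasing. The function $M$ is nondecreasing and right-continuous, with limits $0$ and $1-\omega$. By Lemma \ref{lem:basic}(i), $M+J$ is thus an admissible CDF if and only if three requirements are met: \eqref{eq:test} holds for all $y$; $J$ is nondecreasing and right-continuous with limits $0$ and $\omega$; and
\begin{equation}\label{eq:J}
LB-M\le J\le UB-M.
\end{equation}
For such $J$, we have $J(y)\le J(t)\le UB(t)-M(t)$ for $t\ge y$, and $J\le\omega$. Hence $J\le\overline J$. Similarly, $J(x)\ge\max\{0,\sup_{t\le x}[LB(t)-M(t)]\}$, and letting $x\downarrow y$ gives $J\ge\underline J$. Conversely, $\underline J\le J\le\overline J$ implies \eqref{eq:J}. So \eqref{eq:J} can be replaced by $\underline J\le J\le\overline J$. Since $\underline J\ge0$ and $\overline J\le\omega$, the existence of such a $J$ implies \eqref{eq:nocross}.

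\emph{Step 3: attainment.} Both envelopes are nondecreasing, and $\underline J$ is right-continuous by construction. For each $\gamma$, the map $t\mapsto\sigma(\tilde q-\gamma)-\gamma'B(t)-M(t)$ is right-continuous or identically infinite. Its infima over $t\ge y$ and over $t>y$ therefore agree. Taking the infimum over $\gamma$, the same is true of $UB-M$. Thus $\overline J(y)=\inf_{x>y}\overline J(x)$, so $\overline J$ is right-continuous. Under \eqref{eq:nocross}, the function
\[
J_t(y)\equiv\underline J(y)1\{y<t\}+\overline J(y)1\{y\ge t\}
\]
meets the requirements on $J$ in Step 2 for every $t\in\R$. This proves (i) and (ii).

The set in (ii) is convex, and $M+J_t$ attains $\overline G(y)$ for $t\le y$ and $\underline G(y)$ for $t>y$. This gives the identified set for $G_0(y)$. Every $G\in\mathcal G$ satisfies $Q_{\overline G}(\tau)\le Q_G(\tau)\le Q_{\underline G}(\tau)$. If a real $t$ lies in this range, then $\overline G(t)\ge\tau$ and $\underline G(y)<\tau$ for $y<t$. The $\tau$-quantile of $M+J_t$ is then $t$, which proves (iii). $\square$

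\subsection{Proof of Theorem \ref{thm:latent}}

Define the type $T\equiv\min\{\ell:\eta\le c_\ell\}$, with $c_{L+1}\equiv\infty$. Set $A_0=C_0=0$, $p_0=0$, $A_{L+1}=F_1$, $C_{L+1}=F_0$, and $p_{L+1}=1$. Write $\nabla A_t\equiv A_t-A_{t-1}$, and similarly for $C$ and $p$. Under Assumption LM, $\nabla A_t=P[Y_1\le\cdot,T=t]$ and $\nabla C_t=P[Y_0\le\cdot,T=t]$. Lemma \ref{lem:basic} and Steps 2--3 above apply without change to the appended system. In that system, $\bar A(\infty)\le1$ says that $F_1-A_L$ is nondecreasing.

Necessity in (i) holds because Condition S$^*$ implies Condition S. Necessity in (ii) follows by taking $\delta(\eta)=\sum_{\ell\le L+1}\delta_\ell1\{T\le\ell\}$ in Condition H$^*$.

For sufficiency, take CDFs $F_1$ and $G$ with $F_1-A_L$ and $G-M$ nondecreasing. Put $F_0=\bar pG+q'B$ and $C_\ell=F_0-B_\ell$. Because the data are compatible with Assumption LM, every $\nabla A_t$ and $\nabla C_t$ is nondecreasing with mass $\nabla p_t$. Let $\eta$ be uniform on $(0,1)$ and let $c_\ell=p_\ell$. Given $\eta$ with $T=t$, draw $Y_1$ and $Y_0$ independently from $\nabla A_t/\nabla p_t$ and $\nabla C_t/\nabla p_t$. Draw $Z$ independently. This structure satisfies Assumption LM and generates the data, $F_1$, and $G$. With $d_t\equiv E[\delta(\eta)|T=t]$ and $d_{L+2}\equiv0$,
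\begin{equation}\label{eq:types}
E[\delta(\eta)1\{Y_1\le\cdot\}]=\sum_{t=1}^{L+1}d_t\nabla A_t=\sum_{\ell=1}^{L+1}(d_\ell-d_{\ell+1})A_\ell,
\end{equation}
and the same identity links $Y_0$ to $C$. So Condition H$^*$ holds when $G\in\mathcal G_H[F_1]$. This proves (ii).

For (i), let $G\in\mathcal G_S$ and choose $F_1=A_L+(1-p_L)\Psi$, where
\[
\Psi\equiv\frac{\sqrt{\Psi_0}}{\sqrt{\Psi_0}+\sqrt{1-\Psi_0}},\qquad\Psi_0\equiv\frac{A_L/p_L+\Phi}{2}.
\]
Then $\Psi$ is a CDF, $A_L/\Psi\to0$ at $-\infty$, and $(p_L-A_L)/(1-\Psi)\to0$ at $\infty$. Suppose $E[\delta(\eta)]=0$ and \eqref{eq:types} is nonpositive. Dividing by $\Psi(s)$ and letting $s\to-\infty$ gives $d_{L+1}\le0$. We also have $\sum_td_t\{\nabla p_t-\nabla A_t(s)\}\ge0$. Dividing by $1-\Psi(s)$ and letting $s\to\infty$ gives $d_{L+1}\ge0$. Thus $d_{L+1}=0$, and \eqref{eq:types} involves only $A_1,\dots,A_L$. The conclusion of Condition S$^*$ now follows from Condition S. $\square$

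\subsection{Proof of Theorem \ref{thm:width}}

For (i), use the same $\gamma$ in $UB_H$ and $LB_H$, and note that $\sigma_H(\delta)+\sigma_H(-\delta)=\osc(\delta'A)$.

For (ii), let $\mathcal X\equiv\{\int(k-\tilde k)dA:k,\tilde k\in\mathcal K\}$. By Lemma \ref{lem:basic}(ii), this set is compact and convex, with support function $\osc(\delta'A)$. Hence
\[
\Delta(\epsilon)=\inf_{\gamma\in\Gamma}\ \max_{x\in\mathcal X,\ \|u\|_\infty\le\epsilon}\{\tilde q'x+\gamma'(u-x)\}.
\]
The objective is affine in each argument, both domains are convex, and one is compact. The minimax theorem (Sion, 1958) therefore allows us to exchange the two operations. The infimum over $\gamma$ is $-\infty$ unless $x-u$ is a multiple of $\one$. Thus
\begin{equation}\label{eq:dual}
\Delta(\epsilon)=\max\{\tilde q'x:x\in\mathcal X,\ \max_\ell x_\ell-\min_\ell x_\ell\le2\epsilon\}.
\end{equation}

Given a law of $(Y_1,\eta,Z)$ and $k\in\mathcal K$, define the \emph{$k$-structure} as follows. Conditional on $(Y_1,\eta,Z)$, $Y_0$ is uniform on $(-1,0)$ with probability $k(Y_1)$, and uniform on $(0,1)$ otherwise. This structure belongs to Model MK and has $G_0(0)=\tilde q'\int k\,dA$.

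Let $k$ and $\tilde k$ attain \eqref{eq:dual} at $\epsilon=0$. Then $\int(k-\tilde k)\,d\nabla A_t=0$ for $t=2,\dots,L$. Let $Y_1$ have CDF $\nabla A_t/\nabla p_t$ in type $t\le L$, and give never-takers the law of type $2$. The $k$-structure and the $\tilde k$-structure then have the same law of $Y_0$ in every type $t\ge2$. Type $1$ is always treated, so the two structures generate the same data. Their values of $G_0(0)$ differ by $\Delta$. $\square$

\subsection{Proof of Theorem \ref{thm:gauss}}

Neither $\sigma_S$, $\sigma_H$, nor the class $\{k(Y_1):k\in\mathcal K\}$ depends on $\varphi$. We may therefore take $Y_1=\beta\eta+\xi$, with $\beta\equiv\rho/\sqrt{1-\rho^2}$.

\emph{Part (i).} If $\rho>0$, then $A_\ell(s)/F_1(s)=P[\eta\le c_\ell|Y_1\le s]\to1$ as $s\to-\infty$. For $\gamma\in\Gamma$ it follows that $(\tilde q-\gamma)'A(s)/F_1(s)\to1/\bar p>0$. Hence $\sigma_S(\tilde q-\gamma)=\infty$, $UB_S\equiv\infty$, and $\overline J_S=\omega$.

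If $\rho<0$, then $(p_\ell-A_\ell(s))/(1-F_1(s))\to1$ as $s\to\infty$. Whenever $\gamma\in\Gamma$ and $(\gamma-\tilde q)'p=0$, this gives $(\gamma-\tilde q)'A(s)/(1-F_1(s))\to1/\bar p>0$. Hence $LB_S\equiv-\infty$ and $\underline J_S=0$.

Under Assumption LM we have $\bar B=B_1$, so $\omega=p_1/\bar p$ and $G_0(y)-M(y)=P[\eta\le c_1,Y_0\le y]/\bar p$. The two stated inequalities follow.

\emph{Preliminaries for part (ii).} Below, $K$ depends only on $(\rho,c)$ and may change from line to line. Let $N\equiv L-1$ and $I_\ell\equiv(c_\ell,c_{\ell+1})$, so that $I_L=(c_L,\infty)$. Define
\[
a\equiv1+\frac{\beta^2}2,\qquad w(v)\equiv\frac{e^{-av^2/2}}{\sqrt{2\pi}},\qquad\theta_N\equiv\Big(\frac N{ea}\Big)^{N/2},\qquad u_N\equiv\sqrt{N/a}.
\]
Note that $r^2=\beta^2/(2a)$. For bounded measurable $h$, put
\[
g_h(z)\equiv e^{\beta^2z^2/4}\int h(s)\phi(s-\beta z)\,ds,\qquad z\in\mathbb C.
\]
This function is entire. For real $v$, $g_h(v)w(v)=E[h(Y_1)|\eta=v]\phi(v)$, and so
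\begin{equation}\label{eq:x}
x_\ell\equiv\int h\,dA_\ell=\int_{-\infty}^{c_\ell}g_hw.
\end{equation}
Since $|\phi(s-\beta z)|=\phi(s-\beta\operatorname{Re}z)e^{\beta^2(\operatorname{Im}z)^2/2}$, we have $|g_h(z)|\le e^{\beta^2|z|^2/4}$ whenever $|h|\le1$.

\emph{Upper bound.} Let $R\equiv\sqrt{2N}/|\beta|$. Since $\Delta\le1$, we may assume that $N$ is large enough for $R\ge2c$. We first claim that, if $f$ is entire with $N$ distinct zeros $v_1,\dots,v_N\in[-c,c]$, then
\begin{equation}\label{eq:schwarz}
\int_{-R}^R|f|w\le r^Ne^{K\sqrt N}\,e^{-N/2}\max_{|z|=R}|f(z)|.
\end{equation}
The maximum principle applied to $f(z)/\prod_i(z-v_i)$ gives, for $|v|\le R$,
\[
|f(v)|\le\frac{(|v|+c)^N}{(R-c)^N}\max_{|z|=R}|f(z)|.
\]
From $\log t\le t-1$ with $t=(|v|+c)/u_N$, we obtain
\[
\int(|v|+c)^Nw(v)\,dv\le u_N^Ne^{-N}\int e^{\sqrt{aN}(|v|+c)}w(v)\,dv\le2\theta_Ne^{c\sqrt{aN}}.
\]
Also $(R-c)^{-N}\le R^{-N}e^{K\sqrt N}$ and $\theta_NR^{-N}=r^Ne^{-N/2}$. This proves \eqref{eq:schwarz}.

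Let $h=k-\tilde k$ attain \eqref{eq:dual} at $\epsilon=0$, so that $|h|\le1$. By \eqref{eq:x}, $\int_{I_\ell}g_hw=0$ for $\ell\le N$, so $g_h$ has a zero in each of these intervals. On $|z|=R$ we have $|g_h|\le e^{N/2}$. For the tails,
\begin{equation}\label{eq:tail}
\int_{|v|>R}|g_h|w\le P[|\eta|>R]\le2e^{-N/\beta^2}\le2(1+2/\beta^2)^{-N/2}=2r^N.
\end{equation}
Hence $\Delta=x_1/\bar p\le r^Ne^{K\sqrt N}$, where we use $\bar p\ge\Phi(-c)$.

\emph{Hermite test functions.} Let $\mathsf H_m$ be the Hermite polynomials, defined by $\sum_m\mathsf H_m(s)t^m/m!=e^{2st-t^2}$. Completing the square gives
\[
\int e^{2st-t^2-s^2/2}\phi(s-\beta v)\,ds=2^{-1/2}e^{t\beta v-\beta^2v^2/4}.
\]
Comparing powers of $t$, we find that
\[
h_m(s)\equiv\sqrt2\,\beta^{-m}\mathsf H_m(s)e^{-s^2/2}\quad\text{satisfies}\quad g_{h_m}(v)=v^m.
\]
The functions $\psi_m\equiv(2^mm!\sqrt\pi)^{-1/2}\mathsf H_me^{-s^2/2}$ are orthonormal. They satisfy the standard identities $\int s^2\psi_m^2=m+1/2$ and $\psi_m'=\sqrt{m/2}\,\psi_{m-1}-\sqrt{(m+1)/2}\,\psi_{m+1}$. The Cauchy--Schwarz inequality with weight $1+s^2$ gives $\|\psi_m\|_1\le\sqrt{\pi(m+3/2)}$. Consequently,
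\begin{equation}\label{eq:tv}
\|h_m'\|_1\le K(m+1)\kappa_m,\qquad\kappa_m\equiv(\sqrt2/|\beta|)^m\sqrt{m!},\qquad\frac{\theta_N}{\kappa_N}\ge\frac{r^N}{KN^{1/4}},
\end{equation}
where the last inequality is Stirling's formula. If $h$ is smooth, vanishes at $\pm\infty$, and has $\|h'\|_1\le1$, then $h=k-\tilde k$ for
\begin{equation}\label{eq:split}
k(s)\equiv\tfrac14+\int_s^\infty(h')^-,\qquad\tilde k(s)\equiv\tfrac14+\int_s^\infty(h')^+.
\end{equation}
Both functions are nonincreasing, and they take values in $[1/4,3/4]$ because $\int h'=0$.

\emph{Lower bound.} Choose a nonzero real polynomial $\Pi$ of degree at most $L$ with $\int_{I_\ell}\Pi w=0$ for $\ell=1,\dots,L$. It has a zero $v_\ell$ in each $I_\ell$, and hence no other zeros. After rescaling,
\[
\Pi(v)=\frac{v_L-v}{1+|v_L|}\prod_{\ell=1}^N(v-v_\ell).
\]
It has constant sign on $(-\infty,c_1]$. On $[-c-u_N-2,-c-u_N-1]$, the first factor is at least $1/(1+c)$ and the product has modulus at least $u_N^N$. Thus
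\[
\Big|\int_{-\infty}^{c_1}\Pi w\Big|\ge\frac{u_N^N\,w(c+u_N+2)}{1+c}\ge\theta_Ne^{-K\sqrt N}.
\]
Let $h^\circ$ be the linear combination of $h_0,\dots,h_L$ with $g_{h^\circ}=\Pi$. The coefficient of $v^{N-i}$ in the product has modulus at most $\binom Nic^i$, and both coefficients of the first factor have modulus at most one. Moreover, $\binom Ni\kappa_{N-i}\le\kappa_N(|\beta|\sqrt{N/2})^i/i!$. By \eqref{eq:tv},
\[
\|(h^\circ)'\|_1\le KN^{3/2}\sum_{i=0}^N\binom Nic^i\kappa_{N-i}\le\kappa_Ne^{K\sqrt N}.
\]
Apply \eqref{eq:split} to $h=h^\circ/\|(h^\circ)'\|_1$. Since $E[h(Y_1)1\{\eta\in I_\ell\}]=0$ for $\ell=1,\dots,L$, the $k$-structure and the $\tilde k$-structure built on the Gaussian law generate the same data. Their values of $G_0(0)$ differ by
\[
|x_1|/\bar p\ge(\theta_N/\kappa_N)e^{-K\sqrt N}\ge r^Ne^{-K\sqrt N}.
\]
By Theorem \ref{thm:width}(i), $\Delta$ is at least this large. Replacing $N$ by $L$ only changes $K$. $\square$

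\subsection{Proof of Theorem \ref{thm:band}}

(i) The empirical CDF of $m$ i.i.d.\ observations satisfies $P[\sup|\hat F-F|>\epsilon]\le2e^{-2m\epsilon^2}$ (Massart, 1990). This also covers $\hat A_\ell$ and $\hat B_\ell$, on placing the observations with the other treatment status at $+\infty$. Apply the inequality to each of the $2L+1$ empirical functions, conditional on its own count. With probability at least $1-\alpha$, all the uniform errors are then at most $\hat\epsilon$. On this event, the penalty covers the estimation error in the objective for each $\gamma$. Hence $\widehat{LB}\le LB_H$ and $UB_H\le\widehat{UB}$, which gives coverage.

More generally, suppose all the errors are at most some $\epsilon\ge\hat\epsilon$. Using the same $\gamma$ in both programs,
\[
\widehat{UB}(y)-\widehat{LB}(y)\le\osc(\hat G_1-\gamma'\hat A)+2\epsilon(1+2\|\gamma\|_1)\le\osc(G_1-\gamma'A)+4\epsilon+6\epsilon\|\gamma\|_1.
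\]
Taking the infimum over $\gamma$ gives
\begin{equation}\label{eq:len}
\sup_y\operatorname{length}\hat I(y)\le4\epsilon+\Delta(6\epsilon).
\end{equation}

(ii) Fix a structure satisfying Assumption Z, and fix $\epsilon\in(0,1)$. Choose $t$ with $P[Y_1>t]<\epsilon$. Let $A^t$ and $F_1^t$ be the versions of $A$ and $F_1$ for $\min\{Y_1,t\}$. Let $\nu$ be uniform on $\{t+1,\dots,t+3L\}$. Let $\nu_\ell$ put masses $1,-2,1$ at $t+3\ell-2$, $t+3\ell-1$, $t+3\ell$. Choose $\zeta>0$ such that $0\le p_\ell\nu+\zeta\nu_\ell\le\nu$ for all $\ell$, and set
\[
dA^\epsilon_\ell\equiv(1-\epsilon)\,dA^t_\ell+\epsilon(p_\ell\nu+\zeta\nu_\ell),\qquad dF_1^\epsilon\equiv(1-\epsilon)\,dF_1^t+\epsilon\nu.
\]
Use \eqref{eq:build} with $A^\epsilon$, $F_1^\epsilon$, and the original $B$ and $F_0$. The resulting structure satisfies Assumption Z and has the original $G_0$.

If $\delta'p=0$, then $\delta'A^\epsilon$ equals $\epsilon\zeta\delta_\ell$ at $t+3\ell-2$ and $-\epsilon\zeta\delta_\ell$ at $t+3\ell-1$. So $\delta'A^\epsilon\le0$ forces $\delta=0$, and Condition S holds. The two laws of $(Y,D,Z)$ are within $2\epsilon$ in total variation. Coverage at the original structure is therefore at least $1-\alpha-2n\epsilon$. Let $\epsilon\to0$. $\square$

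\subsection{Proof of Theorem \ref{thm:minimax}}

We keep the notation from the proof of Theorem \ref{thm:gauss}.

\emph{Part (ii).} We first show that, for equally spaced thresholds and large $N$,
\begin{equation}\label{eq:stable}
\Delta(\epsilon)\le r^Ne^{K\sqrt N}+\epsilon(KN)^{N/2}.
\end{equation}
On polynomials of degree less than $N$, the map $\Pi\mapsto(\int_{I_\ell}\Pi w)_{\ell\le N}$ is injective, since an element of its kernel has $N$ zeros. So there are such polynomials $\Pi_i$ with $\int_{I_\ell}\Pi_iw=1\{\ell=i\}$. Each has the form $\Pi_i=b_i\prod_{\ell\ne i}(v-v_{i\ell})$ with $v_{i\ell}\in I_\ell$, and so it has constant sign on $I_i$. Let $d\equiv2c/N$. On the middle third of $I_i$ we have $|v-v_{i\ell}|\ge|i-\ell|d/3$. Hence
\[
1\ge|b_i|\,w(c)(d/3)^N(i-1)!\,(N-i)!\ge|b_i|\,w(c)(d/3)^N\frac{(N-1)!}{2^{N-1}},
\]
and so $|b_i|\le K^N$.

Let $h=k-\tilde k$ attain \eqref{eq:dual}, and put $\Pi\equiv\sum_{i\le N}(x_{i+1}-x_i)\Pi_i$. Since $|x_{i+1}-x_i|\le2\epsilon$,
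\[
S\equiv\max_{|z|\le R}|\Pi(z)|\le2\epsilon NK^N(R+c)^{N-1}\le\epsilon(KN)^{N/2}.
\]
The function $g_h-\Pi$ has a zero in each of $I_1,\dots,I_N$, and its modulus on $|z|=R$ is at most $e^{N/2}(1+S)$. By \eqref{eq:schwarz} and \eqref{eq:tail},
\[
|x_1|\le S+(1+S)r^Ne^{K\sqrt N}+2r^N.
\]
Now $\Delta(\epsilon)\le(|x_1|+2\epsilon)/\bar p$, and $r^Ne^{K\sqrt N}$ is bounded in $N$. This proves \eqref{eq:stable}.

Take $N=\lfloor\lambda_n\rfloor$. By the Chernoff bound, all counts exceed $n/(KL)$ except with probability $O(1/n)$. By Massart's inequality, $\hat\epsilon$ and all the estimation errors are then at most $\epsilon_n\equiv Kn^{-1/2}\log n$ for large $n$, again except with probability $O(1/n)$. By \eqref{eq:len}, the expected maximal length is at most $4\epsilon_n+\Delta(6\epsilon_n)+O(1/n)$. Since $\lambda_n\log\lambda_n=\log n-\lambda_n\log\log\log n$,
\[
\log\{\epsilon_n(KN)^{N/2}\}\le-\tfrac12\lambda_n\log\log\log n+O(\lambda_n).
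\]
The first term of \eqref{eq:stable} therefore dominates. This proves (ii) and, with Theorem \ref{thm:band}(i), the upper bound in (i).

\emph{Lower bound in (i).} Fix $\zeta>0$ and any design. Now let $N$ be the smallest even integer above $(1+\zeta)\lambda_n$, unrelated to $L$. Put
\[
\mu_m\equiv\int_0^\infty v^mw(v)\,dv=\frac{(2/a)^{(m+1)/2}}{2\sqrt{2\pi}}\int_0^\infty t^{(m-1)/2}e^{-t}dt.
\]
Stirling's formula gives $\mu_N\ge\theta_N/K$ and $\mu_N/\mu_{N+1}\le K$. By \eqref{eq:tv}, the function
\[
h\equiv\frac{h_N-(\mu_N/\mu_{N+1})h_{N+1}}{K_0N^{3/2}\kappa_N}
\]
has $\|h'\|_1\le1$ for a large enough $K_0=K_0(\rho,c)$. Since $N$ is even,
\[
\int_0^\infty g_hw=0,\qquad\int_{-\infty}^0g_hw=\frac{2\mu_N}{K_0N^{3/2}\kappa_N}\ge\frac{r^N}{KN^{7/4}},\qquad\int_{-c}^c|g_h|w\le\frac{K^N}{\sqrt{N!}}.
\]
Take $k$ and $\tilde k$ from \eqref{eq:split}, and consider the corresponding structures. By \eqref{eq:x}, every $x_\ell$ is at least $r^N/N^2$ for large $n$. The two values of $G_0(0)$ thus differ by $\tilde q'x\ge r^N/N^2$.

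Given $Z=z_\ell$, the two observed laws differ only in the probabilities of the events $\{D=0,Y\le0\}$ and $\{D=0,Y>0\}$. These probabilities are at least $\Phi(-c)/4$, and they differ by $|\int_{c_\ell}^\infty g_hw|\le K^N/\sqrt{N!}$. The $\chi^2$ divergence for one observation is therefore at most $K^N/N!$. The Kullback--Leibler divergence between the samples is then at most $nK^N/N!=n^{-\zeta+o(1)}$. By Pinsker's inequality, their total variation distance tends to zero, uniformly over designs.

Under either structure, a valid interval thus contains both values of $G_0(0)$ with probability at least $1-2\alpha-o(1)$. Hence $\inf_{\mathcal D}\mathcal L_n(\mathcal D)\ge r^{(1+\zeta+o(1))\lambda_n}$. Since $\zeta$ is arbitrary, (i) follows.

\emph{Part (iii).} Apply the last argument to the observationally equivalent pair in Theorem \ref{thm:gauss}(ii). It gives $\mathcal L_n(\mathcal D)\ge(1-2\alpha)r^Le^{-K\sqrt L}$. This is incompatible with the rate in (i) if $L\le(1-\zeta)\lambda_n$ infinitely often for some $\zeta>0$. $\square$

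\subsection{Proof of Theorem \ref{thm:three}}

The argument is the uniqueness part of the Neyman--Pearson lemma. Take any structure that generates the data and satisfies Assumption Z and Condition H. Let $k_y$ be as in Lemma \ref{lem:basic}(ii), and let $k^*(s)\equiv1\{s\le\psi\}$. By \eqref{eq:C}, $C_t-C_{t-1}=B_{t-1}-B_t$. So \eqref{eq:pp} gives $\int_I(k^*-k_y)f_t=0$ for $t=2,3$.

If $\psi$ is an endpoint of $I$, then $k^*-k_y$ has one sign on $I$, and so it vanishes almost everywhere. Otherwise, suppose without loss of generality that $f_2/f_3$ is decreasing, and put $\lambda\equiv f_2(\psi)/f_3(\psi)$. The function $(k^*-k_y)(f_2-\lambda f_3)$ is nonnegative on $I$ and integrates to zero. Its second factor vanishes only at $\psi$, so again $k_y=k^*$ almost everywhere on $I$. Hence $G_0(y)=\int k_y\,dG_1=G_1(\psi)$ in every such structure. Theorem \ref{thm:sharp}(iii) completes the proof. $\square$

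\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item \textsc{Bahadur, R. R. and L. J. Savage} (1956): ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item \textsc{Chernozhukov, V. and C. Hansen} (2005): ``An IV model of quantile treatment effects,'' \emph{Econometrica}, 73, 245--261.
\item \textsc{Demanet, L. and A. Townsend} (2019): ``Stable extrapolation of analytic functions,'' \emph{Foundations of Computational Mathematics}, 19, 297--331.
\item \textsc{Donoho, D. L.} (1994): ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, 22, 238--270.
\item \textsc{Freyberger, J. and J. L. Horowitz} (2015): ``Identification and shape restrictions in nonparametric instrumental variables estimation,'' \emph{Journal of Econometrics}, 189, 41--53.
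\item \textsc{Han, S. and H. Xu} (2023): ``On quantile treatment effects, rank similarity, and variation of instrumental variables,'' arXiv:2311.15871.
\item \textsc{Han, S. and H. Xu} (2025): ``On quantile treatment effects, rank similarity, and variation of instrumental variables,'' revised version, arXiv:2510.16681.
\item \textsc{Imbens, G. W. and J. D. Angrist} (1994): ``Identification and estimation of local average treatment effects,'' \emph{Econometrica}, 62, 467--475.
\item \textsc{Kim, A. K. H.} (2014): ``Minimax bounds for estimation of normal mixtures,'' \emph{Bernoulli}, 20, 1802--1818.
\item \textsc{Kitagawa, T.} (2021): ``The identification region of the potential outcome distributions under instrument independence,'' \emph{Journal of Econometrics}, 225, 231--253.
\item \textsc{Manski, C. F. and J. V. Pepper} (2000): ``Monotone instrumental variables: With an application to the returns to schooling,'' \emph{Econometrica}, 68, 997--1010.
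\item \textsc{Marx, P.} (2024): ``Sharp bounds in the latent index selection model,'' \emph{Journal of Econometrics}, 238; arXiv:2012.02390.
\item \textsc{Massart, P.} (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.
\item \textsc{Mogstad, M., A. Santos, and A. Torgovitsky} (2018): ``Using instrumental variables for inference about policy relevant treatment parameters,'' \emph{Econometrica}, 86, 1589--1619.
\item \textsc{Sion, M.} (1958): ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.
\item \textsc{Vuong, Q. and H. Xu} (2017): ``Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity,'' \emph{Quantitative Economics}, 8, 589--610.
\item \textsc{Wu, Y. and P. Yang} (2020): ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Annals of Statistics}, 48, 1981--2007.
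\end{list}

\end{document}
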